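# Non-Approximability of Bregman and Euclidean k-Center Clustering Beyond the Feder–Greene Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Euclidean $k$-center problem with unrestricted centers is $\mathcal{NP}$-hard to approximate within any factor below $\rho=1.8289\ldots$, already in $\mathbb R^3$. To our knowledge, this is the first improvement, in any dimension, of the bound $(1+\sqrt7)/2=1.8228\ldots$ of Feder and Greene (STOC '88). As a consequence, for every smooth Bregman divergence whose domain has dimension at least three, the Bregman $k$-center problem cannot be approximated within a factor of $3.345$ unless $\mathcal P=\mathcal{NP}$. For these divergences this improves the factor $3.32$ of Ackermann, Blömer, and Scholz. Our reduction uses gadgets that an approximate solution can partly circumvent. We compensate for this by combining Ramsey's theorem with the non-approximability of the independent set problem.

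## 1 Introduction

In $k$-center clustering, a data set is summarized by $k$ representatives, and the summary is judged by the point that is represented worst. In every metric space the optimum can be approximated within a factor of $2$ in polynomial time [11, 13]. For the Euclidean distance, Feder and Greene [10] showed in 1988 that every factor below $(1+\sqrt7)/2$ is $\mathcal{NP}$-hard to achieve. Closing the gap between these bounds is a well-known open problem [5].

The Euclidean lower bound also matters for non-metric dissimilarity measures. Ackermann, Blömer, and Scholz [1] transferred it to all smooth Bregman divergences on domains of dimension at least two, where it appears squared. In this paper we raise both lower bounds in every dimension $d\ge3$. Table 1 gives a comparison.

| $k$ part of the input, $d\ge 3$ fixed | previously hard below | now hard below |
|---|---|---|
| Euclidean $k$-center | $1.8228\ldots$ [10] | $1.8289\ldots$ |
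| $k$-center for any smooth Bregman divergence | $3.3228\ldots$ (stated as $3.32$ in [1]) | $3.3451\ldots$ |

Table 1: Non-approximability of $k$-center problems.

### 1.1 The k-center problem

Let $\mathrm D$ be a dissimilarity measure on a set $\mathbb X$. An instance of the *$k$-center problem* consists of a set $P\subseteq\mathbb X$ of $n$ points and an integer $k$. The task is to find a set $C\subseteq \mathbb X$ of at most $k$ centers that minimizes

$$\mathrm{rad}_{\mathrm D}(P,C)=\max_{p\in P}\min_{c\in C}\mathrm D(p,c).$$

The centers need not belong to $P$. The *Euclidean $k$-center problem* is the case $\mathbb X=\mathbb R^d$ and $\mathrm D(p,c)=\|p-c\|$.

### 1.2 Bregman clustering

Let $\mathbb X$ be convex, and let $\phi$ be strictly convex and differentiable on the relative interior $\mathrm{ri}(\mathbb X)$. The *Bregman divergence* of $\phi$ is

$$\mathrm D_\phi(p,q)=\phi(p)-\phi(q)-\nabla\phi(q)^\top(p-q),\qquad p,q\in\mathrm{ri}(\mathbb X).$$

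Examples are the squared Euclidean distance, the Mahalanobis distances, the Kullback-Leibler divergence, and the Itakura-Saito divergence; see [4] for their use in clustering. Following [1], we call $\mathrm D_\phi$ *smooth* if $\phi$ is twice continuously differentiable.

The divergence is fixed and is not part of the input. Input points and centers lie in $\mathrm{ri}(\mathbb X)$. Algorithms read and write them as rational vectors in a fixed coordinate system of the affine hull of $\mathbb X$. We may therefore assume that $\mathbb X\subseteq\mathbb R^d$ has non-empty interior, where $d$ is the dimension of $\mathbb X$.

### 1.3 Related work

Feder and Greene [10] reduce from vertex cover in planar graphs of degree at most three. They represent edges by chains of points, and vertices by junctions at which the chains meet. Blank et al. [5], writing in 2026, still quote the resulting factor as the known lower bound. A larger factor, $\sqrt{2+\sqrt3}\approx1.93$, is due to Mentzer and is worked out by Chen [8]. It concerns the *discrete* problem, in which the centers must be input points.

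Chaudhuri and McGregor [7] carried the bound of Feder and Greene over to the Kullback-Leibler divergence. The extension to all smooth divergences in [1] rests on the fact that such a divergence is locally close to a Mahalanobis distance, an idea from [2].

We use chains and triangular junctions in the manner of [10], and Section 3 follows the method of [1, 7]. Constraints that are strict in yes-instances and weaker in no-instances are familiar from promise constraint satisfaction [3]. Ramsey's theorem was used for approximating independent sets by Boppana and Halldórsson [6].

### 1.4 Our contribution

Throughout the paper, let

$$R=\sqrt{\frac{97+26\sqrt{13}}{27}}=2.65793\ldots,\qquad \rho=\frac{1+R}{2}=1.82896\ldots \tag{1}$$

Then $\rho^2=3.34511\ldots$.

**Theorem 1.** *Let $\mathrm D_\phi$ be a smooth Bregman divergence whose domain has dimension at least $3$, and let $1\le\alpha<\rho^2$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm approximates the $k$-center problem for $\mathrm D_\phi$ within a factor of $\alpha$.*

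**Theorem 2.** *For every fixed $d\ge3$ and $1\le \alpha<\rho$, it is $\mathcal{NP}$-hard to approximate the Euclidean $k$-center problem in $\mathbb R^d$ within a factor of $\alpha$.*

The idea is as follows. Inscribe a triangle in a unit circle. At each corner, attach a unit ball whose center is as far as possible from the other two corners. For an equilateral triangle this distance is $\sqrt7$, the number that appears in the bound of Feder and Greene. For a suitable isosceles triangle it rises to $R$ at two corners, but the third corner becomes weaker.

We join two such triangles so that their weak corners share one ball. An approximate solution can exploit this ball for either triangle, but not for both at once. The result is a *splitter*, which passes a signal on and sends a copy to at least one of two side outputs. In a solution of radius $1$, both side outputs are used. We also use a *hub*, which absorbs any one of five signals at radius $1$, and at most two at any radius below $\rho$. Hence two hubs cannot absorb the signals of five splitters.

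These gadgets do not force a set of selected vertices of a graph to be independent. They do force it to contain no clique on five vertices, and by Ramsey's theorem this is enough.

### 1.5 Organization

Section 2 constructs the gadgets and proves Theorem 2. Section 3 derives Theorem 1. Section 4 discusses what remains open.

## 2 Hardness of the Euclidean k-center problem

We call two points *far* if their distance is at least $2\rho$. Note that $2\rho<3.66$. A ball of radius less than $\rho$ contains no far pair. All balls are closed, and a *unit ball* is a ball of radius $1$.

### 2.1 Gadgets

A *gadget* is a finite planar point set, some of whose points are marked as *anchors*, together with a list of *ports*. Each port is an input or an output. It consists of a ray $\{e+\lambda\nu\mid\lambda\ge0\}$ with $\|\nu\|=1$ and a subset of the gadget, called its *contact set*. The *start* $e$ of the port is not a point of the gadget. We require the following.

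- **(G1)** The anchors are pairwise far. No contact set of an input contains an anchor.
- **(G2)** For each port, some unit ball contains its start and its contact set.
- **(G3)** The rays have distinct directions. Each point of a ray is far from all points of the other rays, and from all points of the gadget outside the contact set of its port. If $\lambda\ge1.9$, then $e+\lambda\nu$ is also far from all points of this contact set.

We need three kinds of gadgets.

**Terminals.** A terminal has no points and a single port, whose contact set is empty.

**Hubs.** Let $\omega_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$ for $j=1,\dots,5$. A hub consists of the anchor $0$ and the five *rim points* $2\omega_j$. It has five inputs. The $j$-th input has start $4\omega_j$, direction $\omega_j$, and contact set $\{2\omega_j\}$.

**Lemma 3.** *A hub satisfies (G1)–(G3). Any three of its rim points contain a far pair.*

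*Proof.* Conditions (G1) and (G2) are clear. A point on the $j$-th ray has distance at least $4\sin72^\circ>3.8$ from each half-line $\mathbb R_{\ge0}\,\omega_i$ with $i\ne j$, and distance $2+\lambda$ from $2\omega_j$. This gives (G3). Among three corners of a pentagon, two are not adjacent. The corresponding rim points have distance $4\sin72^\circ>3.8$. □

**Splitters.** Let $u=(7-\sqrt{13})/3$, and let $\theta\approx57.87^\circ$ be the acute angle with $4\cos^2\theta=u$. Write $s=\sin\theta$ and $t=\cos\theta$, and put

$$c=(-1,0),\qquad a=(-1-2s,\,0),\qquad o=(-1-s,\,t).$$

Let $\sigma$ be the reflection in the line through $c$ and $o$, and let

$$b=\sigma(a)=c+2s(\cos2\theta,\sin2\theta).$$

The points $a,b,c$ lie on the unit circle around $o$. The second coordinate of $b$ is $4s^2t=t(4-u)$. Reflecting $o$ in the horizontal line through $b$ gives

$$o_b=\big(-1-s,\ t(7-2u)\big).$$

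Thus $\|o_b-b\|=1$, and

$$\|o_b-a\|^2=\|o_b-c\|^2=s^2+t^2(7-2u)^2=1+u(3-u)(4-u)=R^2. \tag{2}$$

The equilateral triangle corresponds to $u=1$, where the cubic in (2) has value $7$. Our choice of $u$ maximizes this cubic on $[0,3]$.

Put $o_a=\sigma(o_b)$. For $p\in\{a,b\}$ and $q\in\{a,b,c\}\setminus\{p\}$ define

$$p_q=o_p+\frac{o_p-q}{R},\qquad \nu_p=\frac{o_p-o}{\|o_p-o\|},\qquad e_p=o_p+2.8\,\nu_p .$$

By (2) and the symmetry $\sigma$,

$$\|p-o_p\|=\|p_q-o_p\|=1,\qquad \|p_q-q\|=R+1=2\rho, \tag{3}$$

and

$$\nu_p^\top(p_q-o_p)=\frac{t(7-2u)}R=0.947\ldots,\qquad \nu_p^\top(o_p-p)=t(3-u)=0.993\ldots \tag{4}$$

Table 2 lists the coordinates. We use the rounded values only for inequalities whose slack exceeds $0.03$.

| | coordinates | | coordinates |
|---|---|---|---|
| $a$ | $(-2.694,\ 0)$ | $b$ | $(-1.735,\ 1.526)$ |
| $a_b$ | $(-4.353,\ -1.030)$ | $b_a$ | $(-1.528,\ 3.467)$ |
| $a_c$ | $(-4.629,\ -0.456)$ | $b_c$ | $(-2.165,\ 3.467)$ |
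| $e_a$ | $(-6.159,\ -1.547)$ | $e_b$ | $(-1.847,\ 5.319)$ |
| $\nu_a$ | $(-0.901,\ -0.434)$ | $\nu_b$ | $(0,\ 1)$ |

Table 2: Coordinates for the splitter, rounded to three decimals. Recall that $c=(-1,0)$.

Write $\bar x=-x$. The splitter has fourteen points. Its *left half* is $\{a,b,c,a_b,a_c,b_a,b_c\}$, and its *right half* consists of the negatives of these points. Its anchors are

$$a,\quad b_a,\quad \bar c,\quad \bar a_c,\quad \bar b_c .$$

It has four ports, each associated with a corner of one of the two triangles.

| port | corner | start | direction | contact set |
|---|---|---|---|---|
| input | $a$ | $e_a$ | $\nu_a$ | $\{a_b,a_c\}$ |
| main output | $\bar a$ | $-e_a$ | $-\nu_a$ | $\{\bar a_b,\bar a_c\}$ |
| first side output | $b$ | $e_b$ | $\nu_b$ | $\{b_a,b_c\}$ |
| second side output | $\bar b$ | $-e_b$ | $-\nu_b$ | $\{\bar b_a,\bar b_c\}$ |

**Lemma 4.** *The following pairs of points of a splitter are far:*

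1. *the pairs $\{a_b,b\}$, $\{a_c,c\}$, $\{b_a,a\}$, $\{b_c,c\}$, and their negatives;*
2. *all pairs with one point in $\{a_b,a_c\}$ and one in $\{b_a,b_c\}$, and their negatives;*
3. *all pairs with one point in each half, except $\{c,\bar c\}$, $\{b,\bar c\}$, and $\{c,\bar b\}$.*

*Proof.* Part 1 is (3). In part 2, the second coordinates differ by more than $3.9$.

For part 3, let $x$ and $y$ lie in the left half, so that $\|x-\bar y\|=\|x+y\|$. All first coordinates in the left half are at most $-1$. If $x$ or $y$ is one of $a,a_b,a_c$, then the first coordinate of $x+y$ is less than $-3.69$. Otherwise both points have non-negative second coordinates. If one of them is $b_a$ or $b_c$, then $\|x+y\|\ge\sqrt{2.5^2+3.4^2}>4$. Finally, $\|b+b\|>4.6$. Only the listed exceptions remain. □

**Lemma 5.** *A splitter satisfies (G1)–(G3).*

*Proof.* The anchors are pairwise far by Lemma 4, and $a_b,a_c$ are not anchors. This gives (G1). For (G2) and (G3), the symmetry $x\mapsto-x$ lets us consider only the ports at the corners $p\in\{a,b\}$.

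The unit ball around $o_p+1.8\nu_p$ contains $e_p$. By (3) and (4), the squared distance from its center to a contact point $p_q$ is at most $1+1.8^2-3.6\cdot0.947<1$. This gives (G2).

The four directions are distinct. In coordinates $(x,y)$, the rays at $a$ and $\bar a$ lie in the half-planes $x\le-6.15$ and $x\ge6.15$. The rays at $b$ and $\bar b$ lie in the strip $|x|\le1.85$, with $y\ge5.31$ and $y\le-5.31$, respectively. So points of different rays are far.

Every point of the splitter other than $b_a,b_c$ has $y\le1.53$, and is therefore far from the ray at $b$. Every point other than $a,a_b,a_c$ has $x\ge-2.17$, and is therefore far from the ray at $a$. By (4), the point $a$ has distance at least $2.8+0.99$ from this ray. Finally, for $\lambda\ge1.9$, equation (4) gives $\|e_p+\lambda\nu_p-p_q\|\ge2.8+1.9-0.95=3.75$. This proves (G3). □

### 2.2 Connecting gadgets in $\mathbb R^3$

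A *wire* from an output to an input is a sequence of points $w_1,\dots,w_{2r}$ with $r\ge2$ in which consecutive points have distance at most $2$. The point $w_1$ is the start of the output, and $w_{2r}$ is the start of the input. The points with even index are the *anchors* of the wire. The next lemma is the only place where the third dimension is needed.

**Lemma 6.** *Suppose we are given $J$ terminals, hubs, and splitters, and a bijection between their outputs and inputs that never pairs two ports of one gadget. Then congruent copies of the gadgets can be placed in $\mathbb R^3$, and the paired ports joined by wires, such that any two points of the construction are far unless*

- *they belong to the same gadget,*
- *they are consecutive on a wire, or*
- *one is the start of a port and the other lies in the contact set of that port.*

*There are $\mathcal O(J^2)$ points, and they can be computed to any fixed accuracy in time polynomial in $J$.*

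*Proof.* The points and port starts of each gadget lie within distance $7$ of its origin. Rotate each kind of gadget in its plane so that the directions of its rays have distinct first coordinates. Call $e+L\nu$ the *foot* of a port. Choose the constant $L\ge1000$ so large that, within each gadget, the first coordinates of the feet differ by at least $100$ and each foot has distance at least $100$ from the other rays. Place the $j$-th gadget in the plane $z=0$ with its origin at $(3Lj,0,0)$. Now the first coordinates of any two feet differ by at least $100$, and all feet satisfy $|y|\le L+7$.

Number the pairs of ports by $i=1,2,\dots$. Suppose the $i$-th pair has feet $(x,y,0)$ and $(x',y',0)$. Join the two starts by the polygonal path whose intermediate vertices are

$$(x,y,0),\ (x,y,100i),\ (x,2L,100i),\ (x',2L,100i),\ (x',y',100i),\ (x',y',0).$$

All bends are right angles, and all segments have length at least $100$.

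Any two segments of these paths have distance at least $100$, unless they are consecutive on one path or lie on rays of the same gadget. Indeed, elevated horizontal segments are separated by their height from the plane $z=0$ and from the horizontal segments of other paths. The vertical and elevated $y$-parallel segments belonging to different feet are separated by their first coordinates. The segments with $y=2L$ are separated from all vertical segments by their second coordinates. The remaining pairs involve a segment on a ray, and are handled by the choice of $L$ and the spacing of the gadgets. It follows that each bend has distance at least $100$ from all segments not containing it. Also, the points of a gadget have distance at least $100$ from all segments except those on its own rays.

Replace each bend by a tangent quarter circle of radius $10$. This arc stays within distance $10$ of the bend. Each resulting curve has length $\ell\ge1000$, so there is an odd integer $2r-1$ with $1.9\le\ell/(2r-1)\le2$. Place $w_1,\dots,w_{2r}$ along the curve at equal arc length.

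Consider two non-consecutive points of a wire that lie on a piece of the curve formed by one arc and its two adjacent straight parts. Their distance along the curve is at least $3.8$. On a subcurve of length $3.8$, each tangent makes an angle of at most $0.19$ with the middle tangent. So its endpoints have distance at least $3.8\cos0.19>3.7$. Extending the subcurve within the piece cannot decrease this distance, since any two tangents of the piece have non-negative inner product. Hence the two points are far.

Condition (G3) handles wire points on different rays of one gadget, and wire points on a ray paired with points of that gadget. All remaining pairs that are not excepted in the lemma have distance at least $80$.

Finally, there are $\mathcal O(J)$ curves of length $\mathcal O(J)$, each made of a constant number of explicitly given segments and arcs. This gives the bounds on size and running time. □

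### 2.3 Construction of the instance

We reduce from the following gap problem.

**Theorem 7** (Håstad [12], Zuckerman [14]). *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to distinguish graphs on $m$ vertices that have an independent set of size at least $m^{1-\epsilon}$ from those in which every independent set has size at most $m^\epsilon$.*

**Corollary 8.** *Given a graph $G$ on $m$ vertices and an integer $K\le m$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

- *Yes: $G$ has an independent set of size $K$.*
- *No: every set of $K$ vertices of $G$ contains a clique on five vertices.*

*Proof.* Apply Theorem 7 with $\epsilon=1/6$, and put $K=\lceil m^{5/6}\rceil$ and $h=\lfloor m^{1/6}\rfloor$. By the Erdős–Szekeres bound [9], every graph on $\binom{h+4}4$ vertices contains a $5$-clique or an independent set of size $h+1$. We have $\binom{h+4}4\le(h+1)^4\le16m^{2/3}\le K$ once $m$ exceeds a constant. Smaller graphs can be decided directly. □

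Given $(G,K)$, we create the following gadgets and connections.

1. For each $5$-clique $Q$ of $G$, create two hubs, and one splitter $S_{v,Q}$ for each $v\in Q$. Join the first side outputs of these five splitters to the five inputs of the first hub. Join their second side outputs to the inputs of the second hub.
2. For each vertex $v$, create two terminals. Form a chain that begins at one terminal, passes through all splitters $S_{v,Q}$ with $Q\ni v$, and ends at the other terminal. The chain enters each splitter at its input and leaves at its main output.

Let $P\subseteq\mathbb R^3$ be the point set given by Lemma 6. It has $\mathcal O(m^{10})$ points. Let $N$ be the total number of anchors in gadgets and wires, and put

$$k=N+m-K. \tag{5}$$

By (G1) and Lemma 6, all $N$ anchors are pairwise far.

We partition $P$ into *regions*. For a vertex $v$, the region $P_v$ consists of the splitters of $v$, the wires of its chain, and the wires leaving the side outputs of its splitters. For a $5$-clique $Q$, the region $P_Q$ consists of its two hubs. By Lemma 6, two points in different regions are far unless they are a rim point and the last point of a wire. The last point of a wire is an anchor. Hence

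$$\text{any two non-anchors in different regions are far.} \tag{6}$$

### 2.4 $\mathcal{NP}$-hardness and non-approximability

**Lemma 9.** *In the yes-case, $P$ can be covered by $k$ unit balls.*

*Proof.* Let $I$ be an independent set of size $K$. We use one ball for each anchor, and one additional ball for each vertex outside $I$.

Let $v\in I$. Cover each wire in $P_v$ by the pairs $\{w_{2i-1},w_{2i}\}$. Cover each splitter in $P_v$ by the sets

$$\{a,a_b,a_c\},\quad\{b,b_a,b_c\},\quad\{c,\bar c\},\quad\{\bar a,\bar a_b,\bar a_c\},\quad\{\bar b,\bar b_a,\bar b_c\}.$$

Each of these sets contains exactly one anchor. Each lies in a unit ball, by (3) and since $\|c-\bar c\|=2$.

Let $v\notin I$. On each wire in $P_v$, use the pairs $\{w_{2i},w_{2i+1}\}$ for $1\le i<r$. Cover each end of the wire together with the contact set of its port, using (G2). In each splitter, cover the remaining points by $\{a,b,c\}$ and $\{\bar a,\bar b,\bar c\}$. Each of these sets contains exactly one anchor, except for the set consisting of the first point of the chain of $v$. This covers $P_v$, and also every rim point at which a wire of $P_v$ ends.

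Since $I$ contains at most one vertex of any clique, each hub has at most one rim point left. One unit ball covers this point and the anchor of the hub. In total we have used $N+m-K$ balls. □

For the no-case, suppose that $P$ is partitioned into non-empty *classes*, none of which contains a far pair. Each class then contains at most one anchor. We write $[x]$ for the class of an anchor $x$, and call a class without an anchor *free*. A wire is *active* if $w_{2i-1}\in[w_{2i}]$ for $i=1,\dots,r$.

**Lemma 10.** *If a wire meets no free class and $w_1\in[w_2]$, then it is active.*

*Proof.* Suppose $w_{2i-1}\in[w_{2i}]$ and $i<r$. By Lemma 6, the point $w_{2i+1}$ is far from $w_{2i-1}$ and from all anchors other than $w_{2i}$ and $w_{2i+2}$. So it lies in $[w_{2i+2}]$. □

**Lemma 11.** *Suppose that no free class meets a splitter or its four wires, and that the wire at its input is active. Then the wire at its main output is active, and so is at least one of the wires at its side outputs.*

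*Proof.* By Lemma 6, each point of the splitter lies in one of the classes

$$[a],\quad[b_a],\quad[\bar c],\quad[\bar a_c],\quad[\bar b_c],$$

except that $a_b$ and $a_c$ might lie in $[e_a]$. But $[e_a]$ contains the second last point of the active input wire, which is far from both. So only the five listed classes are possible. We now apply Lemma 4 repeatedly.

1. The points $a_b$ and $a_c$ are far from $b_a$ and from the right half. So both lie in $[a]$.
2. The point $b_c$ is far from $a_c\in[a]$ and from the right half. So $b_c\in[b_a]$.
3. The point $c$ is far from $a_c\in[a]$, from $b_c\in[b_a]$, and from $\bar a_c$ and $\bar b_c$. So $c\in[\bar c]$.
4. The points $\bar a_b$, $\bar b_a$, and $\bar a$ are far from $a$, from $b_a$, and from $c\in[\bar c]$. So each lies in $[\bar a_c]$ or $[\bar b_c]$. Part 2 of Lemma 4 gives $\bar a_b\in[\bar a_c]$ and $\bar b_a\in[\bar b_c]$. Since $\bar a$ is far from $\bar b_a$, we obtain $\bar a\in[\bar a_c]$.
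5. The point $b$ is far from $a_b\in[a]$ and from $\bar a_c$ and $\bar b_c$. So $b\in[b_a]$ or $b\in[\bar c]$.
6. Suppose $b\in[\bar c]$. The point $\bar b$ is far from $a$, from $b_a$, from $b\in[\bar c]$, and from $\bar a_b\in[\bar a_c]$. So $\bar b\in[\bar b_c]$.

Thus, at the main output and at one or both side outputs, the corner lies in the class of the anchor in the contact set. Consider the wire leaving such an output. Its first point $w_1$ is far from the corner, so it does not lie in that class. The only other anchor that is not far from $w_1$ is $w_2$. Hence $w_1\in[w_2]$, and Lemma 10 applies. □

**Lemma 12.** *In the no-case, every partition of $P$ into at most $k$ classes has a class that contains a far pair.*

*Proof.* Suppose that some such partition has no class with a far pair. The anchors occupy $N$ different classes, so by (5) at most $m-K$ classes are free. By (6), each free class lies in a single region.

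For each free class we delete a vertex of $G$. We delete $v$ if the class lies in $P_v$, and an arbitrary vertex of $Q$ if it lies in $P_Q$. At least $K$ vertices remain, and they contain a $5$-clique $Q$. By the deletion rule, no free class meets $P_Q$ or any $P_v$ with $v\in Q$.

Let $v\in Q$. On the first wire of its chain, $w_1$ is far from all anchors except $w_2$. So this wire is active by Lemma 10. By Lemma 11 and induction, all wires of the chain are active, and an active wire leads from $S_{v,Q}$ to one of the two hubs of $Q$.

Consider the rim point at which this wire ends. It is far from $w_{2r-1}\in[w_{2r}]$, and from all anchors except $w_{2r}$ and the anchor of the hub. So it lies in the class of the anchor of the hub.

The five vertices of $Q$ yield five different rim points of this kind. Three of them belong to the same hub, and hence to the same class. This contradicts Lemma 3. □

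*Proof of Theorem 2.* Choose a constant $\eta>0$ with $\alpha(1+\eta)<\rho-\eta$. Given $(G,K)$, construct $P\subseteq\mathbb R^3\subseteq\mathbb R^d$ and $k$. Replace each point by a rational point at distance at most $\eta$. By Lemma 6, this instance can be computed in polynomial time.

In the yes-case, its optimal radius is at most $1+\eta$ by Lemma 9. In the no-case, its optimal radius is at least $\rho-\eta$. Otherwise $k$ balls of radius less than $\rho$ would cover $P$, contradicting Lemma 12. So an $\alpha$-approximation distinguishes the two cases of Corollary 8. □

## 3 Hardness of Bregman k-center problems

Let $\mathrm D_\phi$ be smooth, and let its domain $\mathbb X\subseteq\mathbb R^d$ have non-empty interior. As in [1, 7], we place a small copy of a Euclidean instance in $\mathbb X$. We give the full argument, including the treatment of centers that lie away from this copy.

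### 3.1 Local Mahalanobis-similarity

**Lemma 13.** *For every $0<\epsilon<1$ there are $\delta>0$ and an invertible rational affine map $g:\mathbb R^d\to\mathbb R^d$ with the following properties.*

1. *If $\|x\|,\|y\|\le\delta$, then $g(x),g(y)\in\mathrm{ri}(\mathbb X)$ and*
$$(1-\epsilon)\|x-y\|^2\le\mathrm D_\phi(g(x),g(y))\le(1+\epsilon)\|x-y\|^2.$$
2. *If $\|x\|\le\delta/2$, $\|x-y\|\ge\delta/2$, and $g(y)\in\mathrm{ri}(\mathbb X)$, then*
$$\mathrm D_\phi(g(x),g(y))\ge(1-\epsilon)\delta^2/4.$$

*Proof.* We first find a point with positive definite Hessian. Take a closed ball in $\mathrm{ri}(\mathbb X)$ with center $z_0$ and radius $\beta>0$. By strict convexity and compactness, there is a $\mu>0$ with $\mathrm D_\phi(x,z_0)\ge\mu$ on its boundary. The function

$$x\mapsto\mathrm D_\phi(x,z_0)-\frac{\mu}{2\beta^2}\|x-z_0\|^2$$

vanishes at $z_0$ and is positive on the boundary. So it attains its minimum over the ball at an interior point $z$, and there $\nabla^2\phi(z)\succeq(\mu/\beta^2)I$. By continuity, we may replace $z$ by a nearby rational point at which the Hessian is still positive definite.

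Choose an invertible rational matrix $M$ such that all eigenvalues of $\frac12M^\top\nabla^2\phi(z)M$ lie in $(1-\epsilon,1+\epsilon)$. Put $g(x)=z+Mx$ and $\psi=\phi\circ g$, so that $\mathrm D_\psi(x,y)=\mathrm D_\phi(g(x),g(y))$. For small $\delta$, the function $\psi$ is defined on the ball $\|x\|\le\delta$, and the eigenvalues of $\frac12\nabla^2\psi$ lie in $(1-\epsilon,1+\epsilon)$ throughout this ball. Taylor's theorem gives part 1.

For part 2, let $v=(y-x)/\|y-x\|$. For $0\le\lambda\le\|y-x\|$ we have

$$\frac{d}{d\lambda}\,\mathrm D_\psi(x,x+\lambda v)=\lambda\,v^\top\nabla^2\psi(x+\lambda v)\,v\ge0.$$

Hence $\mathrm D_\psi(x,y)\ge\mathrm D_\psi(x,x+\frac\delta2v)$, and part 1 bounds the right-hand side from below. □

### 3.2 Proof of non-approximability

*Proof of Theorem 1.* Suppose there is a polynomial time $\alpha$-approximation algorithm for $\mathrm D_\phi$, where $1\le\alpha<\rho^2$. Choose $0<\epsilon<1$ such that

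$$\alpha'=\sqrt{\alpha\,\frac{1+\epsilon}{1-\epsilon}}<\rho.$$

Let $g$ and $\delta$ be as in Lemma 13, and fix a rational $\gamma>0$ with $\alpha'\gamma<\delta/2$. These objects depend only on $\phi$ and $\alpha$.

Let $(P,k)$ be a Euclidean instance in $\mathbb R^d$. After scaling by a rational factor, $P$ lies in the ball of radius $\gamma$ around the origin. Let $r\le\gamma$ be its optimal Euclidean radius. Projecting centers onto this ball does not increase their distances to $P$, so there is an optimal solution with all centers in the ball. By part 1 of Lemma 13, the Bregman instance $(g(P),k)$ has a solution of value at most $(1+\epsilon)r^2$.

Run the algorithm on $(g(P),k)$, and let $C$ be its output. For each $x\in P$ there is a $y\in g^{-1}(C)$ with

$$\mathrm D_\phi(g(x),g(y))\le\alpha(1+\epsilon)r^2=(1-\epsilon)(\alpha'r)^2<(1-\epsilon)\delta^2/4.$$

Part 2 of Lemma 13 gives $\|x-y\|<\delta/2$. So part 1 applies to $x$ and $y$, and yields $\|x-y\|\le\alpha'r$.

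Thus $g^{-1}(C)$ is an $\alpha'$-approximate Euclidean solution, and it is found in polynomial time. Since $d\ge3$ and $\alpha'<\rho$, Theorem 2 implies $\mathcal P=\mathcal{NP}$. □

### 3.3 Concrete Bregman divergences

The generating functions $x^\top Ax$ (with $A$ positive definite), $\sum_i(x_i\ln x_i-x_i)$, and $-\sum_i\ln x_i$ are twice continuously differentiable. Theorem 1 therefore gives the following.

**Corollary 14.** *Let $d\ge3$ be fixed. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial time $3.345$-approximation for the $k$-center problem with respect to any of the following:*

- *a Mahalanobis distance on $\mathbb R^d$;*
- *the Kullback-Leibler or the Itakura-Saito divergence on $\mathbb R^d_{>0}$;*
- *the Kullback-Leibler divergence on probability distributions with $d+1$ outcomes.*

## 4 Discussion

We have raised the non-approximability bound for Euclidean $k$-center clustering to $1.8289\ldots$, and the bound for all smooth Bregman divergences to $3.3451\ldots$, in every dimension $d\ge3$. The numerical gain is small, but it shows that $(1+\sqrt7)/2$ is not the approximation threshold of the Euclidean problem, unless $\mathcal P=\mathcal{NP}$.

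Our proof does not cover two-dimensional domains, because the connections between the gadgets do not form a planar graph. There the bounds of [1, 10] are not improved. We also do not improve the results of [1] on the $k$-diameter and $k$-median problems.

Since $u$ maximizes the expression in (2), another choice of isosceles triangle does not give a better splitter. The reduction uses the splitter only through (G1)–(G3), the two coverings in Lemma 9, and Lemma 11. It remains open whether a gadget with these properties exists for a larger value of $\rho$, and whether the bound of Feder and Greene can be exceeded in the plane.
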